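\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\IM}{Im}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\widetilde{\mathbf{S}}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\maxnorm}[1]{\Vert#1\Vert_{\max}}

\begin{document}

\title[Perturbed random matrix polynomials]{A short proof of the limit law for perturbed random matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random matrix polynomial whose resolvent has a deterministic entrywise limit is perturbed by a deterministic low rank polynomial with bounded, sparse outer factors. A short proof is given of the theorem of Pagacz and Wojtylak, which localises the eigenvalues of the sum and identifies the limit of its resolvent. The error is written as one product, in place of an expansion into eight terms. The rate obtained implies the original one under the two restrictions used in the original proof, and examples show that the original rate is false if either restriction is dropped. For perturbations of fixed size with an analytic limit, the same estimate counts the outliers.
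\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Motivation}
Local laws for Wigner and sample covariance matrices \cite{BEKYY,KY} approximate every entry of the resolvent by a deterministic quantity. Pagacz and Wojtylak \cite{PW} showed that such a law survives a low rank perturbation, even for matrix polynomials. Suppose that $X_N(z)^{-1}$ is entrywise close to $M_N(z)$, and let $A_N(z)=P_NC_N(z)Q_N$ with $C_N(z)$ invertible of size $n_N$. Their main theorem says that $X_N(z)+A_N(z)$ is invertible, with inverse close to
$$
\tM_N=M_N-M_NP_NK_N^{-1}Q_NM_N,\qquad K_N=C_N^{-1}+Q_NM_NP_N,
$$
wherever $K_N(z)^{-1}$ is not too large. Our purpose is to derive this from one matrix identity and the Cauchy--Schwarz inequality.

\subsection*{The results}
{\bf Section \ref{sP}} fixes the notation. In {\bf Section \ref{sM}} we prove the two general theorems of \cite{PW}, numbered 11 and 14 there. Both rest on the identity
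$$
(X+A)(I-MT)=X(I+ET),\qquad E=X^{-1}-M,\quad T=PK^{-1}Q.
$$
{\bf Theorem \ref{thres}} reads as follows.

{\it Let $X_N(z)^{-1}$ have the limit law $M_N(z)$ with a rate $\Psi_N(z)\le\const N^{-\alpha}/n_N$. Let $P_N$ and $Q_N$ have bounded norms, and boundedly many nonzero entries in each column and each row, respectively. Then for every $\beta\in(0,\alpha)$, on the set where $\norm{K_N^{-1}}_2<N^\beta$, the sum has with high probability no eigenvalues, and its resolvent has the limit law $\tM_N$ with the rate}
$$
\Psi_N\big(1+n_N\norm{M_N}_2^2\norm{K_N^{-1}}_2^2\big).
$$

The hypotheses, the set and the limit are those of \cite{PW}, but the rate is different. The rate stated in \cite{PW} is $N^\alpha n_N\Psi_N\norm{M_N}_2^2$, for all $\beta<\alpha$. The proof there is written for $\beta=\alpha/2$, and its last step treats $\norm{M_N}_2$ as bounded away from zero. When $\beta\le\alpha/2$ and this lower bound holds, our rate implies theirs. If either restriction is dropped, their rate is false in general ({\bf Examples \ref{exbeta}} and {\bf \ref{exzero}}), so this part of the statement has to be corrected.

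{\bf Theorem \ref{spectrum}} assumes in addition that $K_N=K$ is analytic and independent of $N$. A zero of $\det K$ of order $k$ then attracts exactly $k$ eigenvalues, at the rate $N^{-\alpha/p}$, where $p\le k$ is the order of the pole of $K^{-1}$. The rate in \cite[Theorem 14]{PW} is $N^{-\alpha/k}$. In {\bf Section \ref{sA}} we apply both theorems to Wigner matrices and to sample covariance matrices of fixed aspect ratio.

\subsection*{Relation to existing results}
The proof in \cite{PW} starts from the Woodbury formula and compares the inverses of $K$ and of the random matrix $C^{-1}+QX^{-1}P$. It expands the error into eight terms and bounds them separately, using mixed operator norms and three auxiliary constants. The closest deterministic result known to us is due to Ma, Boutsikas, Ghadiri and Drineas \cite[Theorem 2]{MBGD}. They also compare two small inverses, split the error into five terms, and find a quadratic dependence on the norm of the small inverse. Their bound is in the spectral norm, in which a local law gives no small error. The proof below needs neither the comparison nor the expansion.

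The algebra we use is classical in nature. In scattering theory $T$ is the $T$-matrix of the potential $A$, the relation $A(I-MT)=T$ is the Lippmann--Schwinger equation \cite{LS}, and our formula \eqref{error} is akin to the two-potential formula \cite{GG}. It is also a form of the usual difference formula for the linear fractional map $M\mapsto(I+MA)^{-1}M$. What we add is the observation that this factorisation passes directly through the maximum norm.

The eigenvalues are counted by the homotopy argument for the matrix Rouch\'e theorem, see Gohberg and Sigal \cite{GS} and Bindel and Hood \cite{BH}. It replaces the entrywise estimate of determinants in \cite{PW}. The dependence of the rates of outliers on Jordan blocks was found by Benaych-Georges and Rochet \cite{BGR} and, for Wigner matrices, by Rochet \cite{R}.

\subsection*{The outcome}
\begin{itemize}
\item The absence of eigenvalues, the limit of the resolvent and the number of outliers all follow from the single inequality $\norm{ET}_\infty\le\frac12$.
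\item The argument covers all $\beta<\alpha$ and growing $n_N$ at once, and uses no lemma of \cite{PW}.
\end{itemize}

\section{Preliminaries}\label{sP}

\subsection{Linear algebra}
An \emph{eigenvalue} of a matrix polynomial is a zero of its determinant, counted with multiplicity, and the \emph{resolvent} is its pointwise inverse. We write $|x|_p$ for the $\ell^p$-norm of a row or column vector. For a matrix $B$, let $\norm B_2$ be the spectral norm, $\maxnorm B$ the largest modulus of an entry, and $\norm B_\infty$ and $\norm B_1$ the largest $\ell^1$-norm of a row and of a column, respectively. The triangle inequality gives
\begin{equation}\label{triple}
\maxnorm{UBV}\le\norm U_\infty\maxnorm B\norm V_1 .
\end{equation}
The norm $\norm\cdot_\infty$ is submultiplicative. Hence, by the Neumann series,
\begin{equation}\label{neumann}
\norm B_\infty\le\tfrac12\quad\Longrightarrow\quad I+B\text{ is invertible and }\norm{(I+B)^{-1}}_\infty\le2 .
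\end{equation}
Finally, $c(B)$ and $r(B)$ stand for the largest number of nonzero entries in a column and in a row of $B$.

\subsection{Probability theory}
The symbol $\const$ denotes positive constants that depend neither on $N$ nor on $z$. An $N$-dependent event holds \emph{with high probability} if, for each $\gamma>0$, its probability is at least $1-N^{-\gamma}$ for all large $N$. We write $\xi_N(z)\prec\zeta_N(z)$ \emph{on} $\bS_N$ if, for each $\eps>0$, the event
$$
\{\xi_N(z)\le N^\eps\zeta_N(z)\text{ for all }z\in\bS_N\}
$$
holds with high probability. This is the simultaneous stochastic domination of \cite{PW}.

\begin{definition}
Let $X_N(z)\in\Comp^{N\times N}[z]$ be random, and let the sets $\bS_N\subset\Comp$ and the functions $M_N$, $\Psi_N$ on $\bS_N$ be deterministic. The resolvent $X_N(z)^{-1}$ has the \emph{limit law $M_N$ on $\bS_N$ with the rate $\Psi_N$} if $X_N(z)$ has with high probability no eigenvalue in $\bS_N$, and
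$$
\maxnorm{X_N(z)^{-1}-M_N(z)}\prec\Psi_N(z)\quad\text{on }\bS_N .
$$
\end{definition}

In \cite{PW} the sets are also taken to be open and increasing, and a rate is required to tend to zero pointwise. For the perturbed resolvent, the last property is made an extra hypothesis there. The proof of Theorem \ref{thres} needs none of these conditions, so we leave them out of the definition.

\section{Main results}\label{sM}

\subsection{The resolvent}

\begin{theorem}\label{thres}
Let $X_N(z)\in\Comp^{N\times N}[z]$ be random. Let $A_N(z)=P_NC_N(z)Q_N$, with deterministic $P_N\in\Comp^{N\times n_N}$, $C_N(z)\in\Comp^{n_N\times n_N}[z]$ and $Q_N\in\Comp^{n_N\times N}$. Suppose that
\begin{enumerate}
\item[(a1)] $X_N(z)^{-1}$ has the limit law $M_N$ on $\bS_N$ with the rate $\Psi_N$;
\item[(a2)] $\det C_N(z)\ne0$ on $\bS_N$;
\item[(a3)] $n_N\Psi_N(z)\le\const N^{-\alpha}$ on $\bS_N$, where $\alpha>0$;
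\item[(a4)] $\norm{P_N}_2$, $\norm{Q_N}_2$, $c(P_N)$ and $r(Q_N)$ are bounded.
\end{enumerate}
Fix $\beta\in(0,\alpha)$ and put
\begin{gather*}
K_N(z)=C_N(z)^{-1}+Q_NM_N(z)P_N,\\
\tS_N=\{z\in\bS_N:\ \det K_N(z)\neq0,\ \norm{K_N(z)^{-1}}_2<N^\beta\}.
\end{gather*}
Then with high probability $X_N(z)+A_N(z)$ has no eigenvalue in $\tS_N$, and its resolvent has on $\tS_N$ the limit law
$$
\tM_N(z)=M_N(z)-M_N(z)P_NK_N(z)^{-1}Q_NM_N(z)
$$
with the rate
$$
\Phi_N(z)=\Psi_N(z)\big(1+n_N\norm{M_N(z)}_2^2\,\norm{K_N(z)^{-1}}_2^2\big).
$$
In particular, if $\beta\le\alpha/2$ then $N^\alpha n_N\Psi_N(1+\norm{M_N}_2^2)$ is a rate. If also $\norm{M_N(z)}_2\ge\const$ on $\tS_N$, then so is $N^\alpha n_N\Psi_N\norm{M_N}_2^2$.
\end{theorem}

\begin{proof}
We suppress $N$ and $z$. At a point of $\tS_N$ where $X$ is invertible, put
$$
E=X^{-1}-M,\qquad T=PK^{-1}Q .
$$

\emph{I: The identity.}
Since $A(I-MT)=PC(K-QMP)K^{-1}Q=T$, we have
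$$
(X+A)(I-MT)=X(I-MT)+T=X(I+ET).
$$
So if $I+ET$ is invertible, then so is $X+A$, and its inverse equals $(I-MT)(I+ET)^{-1}X^{-1}$. Substituting $X^{-1}=(I+ET)M+E(I-TM)$ and noting that $(I-MT)M=\tM$, we get
\begin{equation}\label{error}
(X+A)^{-1}-\tM=(I-MT)\,(I+ET)^{-1}\,E\,(I-TM).
\end{equation}

\emph{II: The estimate.}
By (a4), $\norm T_2\le\const\norm{K^{-1}}_2$, and $T$ has at most
$$
s=n\max\{c(P),r(Q)\}\le\const n
$$
nonzero rows and at most $s$ nonzero columns. Thus, for a row vector $x$, the vector $xT$ has at most $s$ nonzero entries and depends on at most $s$ entries of $x$. By the Cauchy--Schwarz inequality,
$$
|xT|_1\le\sqrt s\,\norm T_2|x|_2,\qquad |xT|_1\le s\,\norm T_2|x|_\infty .
$$
Apply the first bound to the rows of $M$, its transposed version to the columns of $M$, and the second bound to the rows of $E$. This gives
\begin{equation}\label{three}
\begin{split}
\norm{MT}_\infty,\ \norm{TM}_1&\le\const\sqrt n\,\norm{K^{-1}}_2\norm M_2,\\
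\norm{ET}_\infty&\le\const n\,\norm{K^{-1}}_2\maxnorm E .
\end{split}
\end{equation}

Let $0<\eps<\alpha-\beta$. By (a1), with high probability $X$ is invertible and $\maxnorm E\le N^\eps\Psi$ throughout $\bS_N$. On this event, \eqref{three} and (a3) give, for large $N$,
\begin{equation}\label{half}
\norm{ET}_\infty\le\const N^{\beta+\eps-\alpha}\le\tfrac12\quad\text{throughout }\tS_N .
\end{equation}
By \eqref{neumann} and step I, the matrix $X+A$ is invertible on $\tS_N$. Applying \eqref{triple} to \eqref{error}, and then \eqref{neumann} and \eqref{three}, we obtain
$$
\maxnorm{(X+A)^{-1}-\tM}\le2(1+\norm{MT}_\infty)(1+\norm{TM}_1)\,N^\eps\Psi\le\const N^\eps\Phi .
$$
As $\eps$ is arbitrarily small, $\Phi$ is a rate. The last two claims follow from $\norm{K^{-1}}_2^2<N^{2\beta}\le N^\alpha$.
\end{proof}

The next two examples show that the restrictions in the last sentence of the theorem cannot be dropped. In both of them
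$$
\bS_N=\{|z-1|<\tfrac12\},\quad n_N=1,\quad P_N=Q_N^*=e_1,\quad C_N=-1,\quad \Psi_N=N^{-a},
$$
where $e_1$ is the first coordinate vector and $a>\alpha$. Conditions (a2)--(a4) then hold.

\begin{example}\label{exbeta}
Let $\alpha/2<\beta<\alpha$ and choose $a\in(\alpha,2\beta)$. Take $X_N(z)=(z+N^{-a})I$ and $M_N(z)=z^{-1}I$. Then $\maxnorm{X_N^{-1}-M_N}\le4N^{-a}$ on $\bS_N$, so (a1) holds. Here $K_N(z)=(1-z)/z$, so $z_N=1+2N^{-\beta}$ lies in $\tS_N$ for large $N$. The $(1,1)$ entries of $\tM_N(z)$ and of $(X_N(z)+A_N(z))^{-1}$ are $(z-1)^{-1}$ and $(z-1+N^{-a})^{-1}$. At $z_N$ they differ by
$$
\frac{N^{-a}}{2N^{-\beta}(2N^{-\beta}+N^{-a})}\ge\frac16N^{2\beta-a}\longrightarrow\infty .
$$
On the other hand, $N^\alpha n_N\Psi_N(1+\norm{M_N}_2^2)\le5N^{\alpha-a}\to0$ on $\bS_N$. All hypotheses of \cite[Theorem 11]{PW} are therefore met, including the convergence of the proposed rate to zero, and yet that rate fails. The error at $z_N$ has the order of $\Phi_N(z_N)$.
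\end{example}

\begin{example}\label{exzero}
Take $X_N(z)=N^azI$ and $M_N=0$, with any $\beta\in(0,\alpha)$. Then (a1) holds, $K_N=-1$, $\tS_N=\bS_N$ for $N\ge2$, and $\tM_N=0$. The quantity $N^\alpha n_N\Psi_N\norm{M_N}_2^2$ vanishes, whereas the error has the order of $N^{-a}=\Phi_N$.
\end{example}

An earlier arXiv version of \cite{PW} has $\norm{M_N}_2^2+1$ in place of $\norm{M_N}_2^2$. That form avoids Example \ref{exzero}, but not Example \ref{exbeta}.

\subsection{The spectrum}

\begin{theorem}\label{spectrum}
Assume {\rm(a1)--(a4)}, with $n_N=n$ and $C_N=C$ independent of $N$ and with the sets $\bS_N$ open and increasing. Suppose that $K_N=K$ does not depend on $N$ and is analytic on $\bigcup_N\bS_N$, and put
$$
L_N(z)=C(z)^{-1}+Q_NX_N(z)^{-1}P_N .
$$
Let $z_0\in\bigcup_N\bS_N$ be a zero of $\det K$ of order $k\ge1$, and let $p$ be the order of the pole of $K^{-1}$ at $z_0$. Then $p\le k$, and there is $\delta>0$ such that with high probability $\det L_N$ has exactly $k$ zeros $\lambda_1^N,\dots,\lambda_k^N$ in the disc $|z-z_0|\le\delta$, counted with multiplicity. They are the eigenvalues of $X_N(z)+A_N(z)$ in this disc, and
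$$
|\lambda_j^N-z_0|\prec N^{-\alpha/p}\le N^{-\alpha/k},\qquad j=1,\dots,k.
$$
\end{theorem}

\begin{proof}
Cramer's rule gives $p\le k$. Choose $\delta$ so that the closed disc lies in $\bS_N$ for large $N$ and contains no other zero of $\det K$. On the punctured disc we have $\norm{K(z)^{-1}}_2\le\const|z-z_0|^{-p}$. Hence, for $0<b<\beta<\alpha$ and large $N$, the annulus
$$
N^{-b/p}\le|z-z_0|\le\delta
$$
is contained in $\tS_N$.

We work on the event used for \eqref{half}. For $t\in[0,1]$ the function $F_t=(1-t)K+tL_N=K+tQEP$ is analytic near the closed disc. By \eqref{half} and the identity $\det(I+UV)=\det(I+VU)$,
$$
\det F_t=\det K\cdot\det(I+tET)\ne0\quad\text{on the annulus.}
$$
By the argument principle, the number of zeros of $\det F_t$ in the disc is continuous in $t$, and so it is constantly $k$. Thus $\det L_N=\det F_1$ has exactly $k$ zeros in the disc, all within $N^{-b/p}$ of $z_0$. Here $b$ may be arbitrarily close to $\alpha$, which gives the rate.

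Finally, $\det(X+A)=\det X\det C\det L_N$, and the first two factors do not vanish on the disc. This identifies the zeros with the eigenvalues.
\end{proof}

In particular, any further zero of $\det L_N$ stays with high probability at distance more than $\delta$ from $z_0$. This contains the last assertion of \cite[Theorem 14]{PW}.

\section{Wigner and sample covariance matrices}\label{sA}

We now turn to the principal application in \cite{PW}. Nothing in this section is used in Section \ref{sM}. Let $X_N$ belong to one of the following ensembles, and write $z=x+\mathrm iy$.

\begin{itemize}
\item[(W)] $X_N$ is Hermitian, with independent centred entries on and above the diagonal. The variances are comparable to $N^{-1}$ and sum to one in each row. Each moment of $\sqrt N(X_N)_{ij}$ is bounded uniformly in $N,i,j$. We put
$$
\bS_{N,\omega}=\{|x|\le\omega^{-1},\ N^{-1+\omega}\le y\le\omega^{-1}\}.
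$$
\item[(MP)] $X_N=Y^*Y$, where $Y$ is $N'\times N$ and $\phi=N'/N$ is fixed. The entries of $Y$ are independent and centred, with variance $(NN')^{-1/2}$. Each moment of $(NN')^{1/4}Y_{ij}$ is uniformly bounded. With $\gamma_\pm=\phi^{1/2}+\phi^{-1/2}\pm2$ we put
$$
\bS_{N,\omega}=\{\min_\pm|x-\gamma_\pm|\le\omega^{-1},\ \min(N,N')^{-1+\omega}\le y\le\omega^{-1},\ |z|\ge\omega\}.
$$
\end{itemize}
Let $m$ be the Stieltjes transform of the semicircle law or of the Marchenko--Pastur law. It satisfies, respectively,
\begin{equation}\label{meq}
z=-\frac1m-m,\qquad z=-\frac1m+\frac{\phi}{\sqrt\phi+m}.
\end{equation}
These equations show that $m$ is bounded on $\bigcup_N\bS_{N,\omega}$ and, on differentiating, that $m'\ne0$ off the real axis.

By \cite[Theorems 2.4 and 2.12, Remark 2.6]{BEKYY}, for each $\omega\in(0,1)$ the resolvent $(X_N-zI)^{-1}$ has the limit law $m(z)I$ on $\bS_{N,\omega}$ with the rate
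$$
\Psi_N(z)=\sqrt{\frac{\IM m(z)}{Ny}}+\frac1{Ny}\le\const N^{-\omega/2}.
$$
Taking $\omega$ small, and passing to adjoints for $y<0$, we get the same law on any compact $\mathbf T\subset\Comp\setminus\Real$ with the rate $\Psi_N=N^{-1/2}$.

\begin{theorem}\label{matrix}
Let $X_N$ be as in {\rm(W)} or {\rm(MP)}. Let $A_N=P_NCQ_N$ be deterministic, with a fixed invertible $C\in\Comp^{n\times n}$. Suppose that {\rm(a4)} holds and that $D=CQ_NP_N$ does not depend on $N$. For $\xi\in\sigma(D)$ let $k_\xi$ be its algebraic multiplicity and $p_\xi$ the size of its largest Jordan block. Put
$$
d(z)=\min_{\xi\in\sigma(D)}|1+\xi m(z)|^{p_\xi}.
$$
\begin{enumerate}
\item[(i)] Let $(\bS_N,\alpha)$ be $(\bS_{N,\omega},\omega/2)$ or $(\mathbf T,1/2)$, and let $0<\beta<\alpha$. On $\{z\in\bS_N:d(z)\ge N^{-\beta}\}$ the resolvent $(X_N+A_N-zI)^{-1}$ has the limit law
$$
m(z)I-m(z)^2P_N\big(C^{-1}+m(z)Q_NP_N\big)^{-1}Q_N
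$$
with the rate $\Psi_N(z)/d(z)^2$.
\item[(ii)] If $z_0\notin\Real$ and $\xi=-1/m(z_0)\in\sigma(D)$, then some fixed disc around $z_0$ contains with high probability exactly $k_\xi$ eigenvalues $\lambda_j^N$ of $X_N+A_N$, and $|\lambda_j^N-z_0|\prec N^{-1/(2p_\xi)}$.
\item[(iii)] Suppose that each of the independent entries is either real with a density on $\Real$ or complex with a density on $\Comp$. Then, for large $N$, the non-real eigenvalues of $X_N+A_N$ are almost surely simple.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $K^{-1}=(I+mD)^{-1}C$. For a Jordan block $\xi I+J$ of $D$,
$$
\big(I+m(\xi I+J)\big)^{-1}=\sum_{j=0}^{p_\xi-1}(-mJ)^j(1+\xi m)^{-j-1}.
$$
As $m$ is bounded, $d\le\const$ and $\norm{K^{-1}}_2\le\const/d$. Now apply Theorem \ref{thres} with an exponent between $\beta$ and $\alpha$.

(ii) Since $m'(z_0)\ne0$, the function $1+\xi m$ has a simple zero at $z_0$. So $\det K$ has a zero of order $k_\xi$ there, and by the last bound the pole of $K^{-1}$ has order at most $p_\xi$. Apply Theorem \ref{spectrum} on a small open disc around $z_0$, with $\alpha=1/2$.

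(iii) Regard $f=\det(zI-X_N-A_N)$ as a complex polynomial in $z$ and in the real coordinates of the independent entries. Write $f=z^lh$ with $h$ not divisible by $z$. It suffices to show that the discriminant of $h$ with respect to $z$ is a nonzero polynomial, since its real zero set is then Lebesgue null. In case (W), take $X_N=t\diag(1,\dots,N)$ with $t$ large; the Gershgorin discs are disjoint, so the roots are simple.

In case (MP), suppose that the discriminant vanishes identically. As $h$ is monic in $z$, Gauss's lemma gives an irreducible $g$, monic in $z$, with $g^2\mid h$. A row $v$ of $Y$ enters $X_N$ only through the rank one summand $v^*v$. Hence $f$ has degree at most two in the coordinates of $v$ and has no linear term in them. If $g$ involved $v$, then $f=q(g_0+g_1)^2$, with $q,g_0$ free of $v$ and $g_1\ne0$ linear in these coordinates. Since $qg_0^2=f|_{v=0}\ne0$, the linear term $2qg_0g_1$ would be nonzero, a contradiction.

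Thus $g=z-\lambda$, and $\lambda\ne0$ is an eigenvalue of $Y^*Y+A_N$ for every real $Y$. Let $\Pi$ be the orthogonal projection onto the span of the real and imaginary parts of the columns of $P_N$ and $Q_N^*$. It is real, has rank at most $4n$, and satisfies $\Pi A_N\Pi=A_N$. Once $N'\ge4n$, every $t\Pi$ with $t>0$ equals $Y^*Y$ for some real $Y$. The nonzero eigenvalues of $t\Pi+A_N$ lie in $t+\sigma(A_N)$, which misses $\lambda$ for large $t$. This is again a contradiction.
\end{proof}

\begin{remark}
The rate in (i) is at most $N^{2\beta}\Psi_N$. It yields the rates $N^{\omega/2}\Psi_N$ on $\bS_{N,\omega}$ and $N^\tau\Psi_N$ on $\mathbf T$ of \cite[Theorem 16]{PW} when $\beta\le\omega/4$ and $\beta\le\tau/2$, respectively. For larger $\beta$ those rates were derived from the statement refuted in Example \ref{exbeta}, and we do not assert them. In (iii) we have read the continuity of the distributions assumed in \cite{PW} as the existence of densities.
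\end{remark}

\end{document}
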